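\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tw}{tw}

\begin{document}

\title{Two-color exchangeable sequences can start in sorted order:\\ a sharp tower threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct infinite two-color exchangeable sequences with values in $\{1,\ldots,N\}$ whose first $n$ terms are strictly increasing with probability arbitrarily close to one. We also show that the alphabet must be enormous. For each fixed $p\in(0,1)$, the least $N$ for which this probability can reach $p$ is a tower of twos of height $n+O_p(\log^2 n)$. This holds both for sequences of length $n$ and for infinite sequences.
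\end{abstract}

\section{Introduction}
A sequence of random variables is \emph{exchangeable} if permuting finitely many of its terms leaves its law unchanged. For a real-valued exchangeable sequence, all orderings of the first $n$ terms are equally likely. In particular,
\begin{equation}\label{eq:exch}
\PP(\xi_1<\xi_2<\cdots<\xi_n)\leq \frac{1}{n!}\;.
\end{equation}
In their work on the reverse martingale characterization of exchangeability, Bladt and Shaiderman~\cite{BS} introduced the following weaker symmetry.

\begin{definition}[Two-color exchangeability]
A finite or infinite sequence $(\xi_i)$ of random elements of a Polish space is \emph{two-color exchangeable} if, for each measurable map $f$ from that space to $\{0,1\}$, the sequence $(f(\xi_i))$ is exchangeable.
\end{definition}

They asked whether it implies exchangeability. Tripathi~\cite{T} gave three-valued counterexamples of every finite length $n\geq 2$. He left open the infinite case, and asked for processes in which the symmetry arises naturally.

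Here we ask how far such counterexamples can be pushed. Can the probability in~\eqref{eq:exch} be close to one, and how many symbols does this take? The closest earlier result concerns an approximate symmetry. We write $[N]=\{1,\ldots,N\}$, and $x[I]\coloneqq\{x_i:i\in I\}$ for the set of values that a sequence $x$ takes on an index set $I$.

\begin{theorem}[Jakobsen~\cite{J}]\label{thm:J}
Fix $n\geq 2$. Consider the least $N$ for which there are random variables $X_1<\cdots<X_n$ in $[N]$ such that $X[I]$ and $X[J]$ are within total variation distance $\varepsilon$ whenever $|I|=|J|$. For $\varepsilon\leq\varepsilon_n$, this $N$ is a tower of $n-2$ twos topped by $\Theta(1/\varepsilon)$, with constants depending on $n$.
\end{theorem}

Gravin, Sun and Tang~\cite{GST} give a similar construction. They also show that the rank of one hidden term of an increasing sequence can be guessed from the other terms better than by chance, by a factor $1+\Omega(1/\log^{(c)}N)$, where $c\leq n-2$ and $\log^{(c)}$ is the $c$-fold logarithm. Both lower bounds concern small advantages. For two-color exchangeable sequences they keep the probability in~\eqref{eq:exch} slightly below one, but they do not make it small.

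All logarithms are to base $2$. Let $\tw(0)=1$ and $\tw(r+1)=2^{\tw(r)}$, and let $\log^*y$ be the least $r$ with $y\leq\tw(r)$. Our first result is a construction.

\begin{theorem}\label{thm:construct}
There is an absolute constant $C_0$ with the following property. Let $n\geq 1$, $0<\varepsilon<1$ and
\[\log^*N\geq n+\log^*(n/\varepsilon)+C_0\;.\]
Then there is an infinite two-color exchangeable sequence with values in $[N]$ such that, with probability at least $1-\varepsilon$, we have $\xi_1<\cdots<\xi_n$ and these are the $n$ smallest values that the sequence ever takes.
\end{theorem}

Our main result says that only a few levels can be removed from this tower before the probability drops to nearly zero.

\begin{theorem}\label{thm:bound}
Let $N\geq 2$ and $n>h\coloneqq\log^*N$. Every two-color exchangeable sequence $(\xi_1,\ldots,\xi_n)$ with values in $[N]$ satisfies
\[\PP(\xi_1<\cdots<\xi_n)\leq\frac{320\log n}{\sqrt{n-h}}\;.\]
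More generally, this probability is at most $\bigl(320\log r/\sqrt{r-h}\bigr)^{\lfloor n/r\rfloor}$ for every integer $r$ with $h<r\leq n$.
\end{theorem}

For $n\geq 2$ and $p\in(0,1)$, let $N(n,p)$ be the least $N$ for which some two-color exchangeable sequence in $[N]$ has $\PP(\xi_1<\cdots<\xi_n)\geq p$. Whether we require the sequence to have length $n$ or to be infinite, the two theorems give
\[n-\Bigl(\frac{320\log n}{p}\Bigr)^2\;\leq\;\log^*N(n,p)\;\leq\;n+\log^*n+O_p(1)\;.\]

The recursive step in our construction is that of~\cite{J,GST}. We start it from a different initial law, make the symmetry exact, and then pass to an infinite sequence. The proof of Theorem~\ref{thm:bound} repeatedly replaces integers by their distances in a binary tree. This device comes from the Erd\H{o}s--Hajnal stepping-up lemma~\cite{GRS}. It is also used in differentially private algorithms for finding an interior point of a data set~\cite{BNSV}, for which $\log^*N$ samples suffice up to factors polylogarithmic in $\log^*N$~\cite{CLNSS}. To locate the threshold we cannot lose even a constant factor, and must spend a single term of the sequence on each level of the tower. The main point of the proof is that any further terms that are spent reveal information which two-color exchangeability forbids.

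Section~\ref{sec:two} treats the case $n=2$, which already gives a simple infinite counterexample. Section~\ref{sec:general} proves Theorem~\ref{thm:construct}, and Section~\ref{sec:small} proves Theorem~\ref{thm:bound}.

\section{Case $n=2$}\label{sec:two}
We use the following reformulation throughout.

\begin{fact}\label{fact:range}
A sequence $\xi$ is two-color exchangeable if and only if, for each measurable set $A$, the probability $\PP(\xi[I]\subseteq A)$ depends on the finite set $I$ only through $|I|$. On a finite alphabet, this holds if and only if the law of the random set $\xi[I]$ depends only on $|I|$.
\end{fact}

\begin{proof}
The numbers $\PP(\xi[I]\subseteq A)$ are the joint moments of the binary sequence $(1_A(\xi_i))$. By inclusion--exclusion, this sequence is exchangeable exactly when its joint moments depend only on $|I|$. On a finite alphabet, M\"obius inversion in $A$ recovers the law of $\xi[I]$ from the same numbers.
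\end{proof}

Let $K>2$. Let $T$ be uniform on $[0,K)$, and let $E_2,E_3,\ldots$ be exponential variables with mean one, all independent. Define a sequence in $[0,K)$ by
\[\xi_1=T,\qquad \xi_i=(T+E_i)\bmod K\quad(i\geq 2)\;.\]
Then $\PP(\xi_1<\xi_2)\geq\PP(T+E_2<K)\geq 1-1/K$, so $\xi$ is not exchangeable.

To see that $\xi$ is two-color exchangeable, let $|I|=j\geq1$. If $1\in I$, then $\xi[I]$ consists of a uniform point together with $j-1$ points at independent exponential distances from it. If $1\notin I$, put $E^*=\min_{i\in I}E_i$. By lack of memory, the other $j-1$ differences $E_i-E^*$ are independent exponentials. Moreover, $(T+E^*)\bmod K$ is uniform and independent of all the $E_i$. Hence $\xi[I]$ has the same description in both cases, and Fact~\ref{fact:range} applies.

\subsection{What makes the example work}
A sequence is \emph{spreadable} if all its subsequences of a given length have the same law. Spreadable sequences are two-color exchangeable. This is the known fact that binary spreadable sequences are exchangeable; see~\cite[Theorem 1.13]{K} and~\cite[Proposition 2]{G}. However, infinite spreadable sequences are exchangeable by the theorem of Ryll-Nardzewski~\cite{K}. An infinite counterexample must therefore exploit that Fact~\ref{fact:range} constrains only unordered sets of values.

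In our example, lack of memory lets the smallest member of a sample stand in for $\xi_1$. It also shows that a randomly translated exponential sample still looks like one after its smallest members are removed. This second property can be iterated.

\section{Case of general $n$}\label{sec:general}
Fix $n$ and $\varepsilon$, and put
\[m=\lceil 2n^2/\varepsilon\rceil,\qquad K=\lceil 36\,m^2\,3^m\,m!/\varepsilon\rceil\;.\]
We build an approximate example of length $m$, correct it, and extend it.

\subsection{An approximate example}
Call a random vector $Y$ with distinct entries \emph{$\eta$-balanced} if, for all $I,J$ and all $j\leq\min(|I|,|J|)$, the set of the $j$ largest elements of $Y[I]$ and the corresponding set for $Y[J]$ have laws within total variation distance $\eta$. Let $N_0=K^3$ and $N_{s+1}=K^{N_s+2}$.

\begin{fact}\label{fact:approx}
For $0\leq s\leq n$ there is a $\bigl((5m^2+4sm)/K\bigr)$-balanced vector of length $m-n+s$, with entries in $[N_s]$, whose first $s$ entries are its $s$ smallest entries in increasing order.
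\end{fact}

\begin{proof}
Let $s=0$. Take $T$ uniform on $[0,K)$ and independent mean one exponentials $E_1,\ldots,E_{m-n}$, and put $Y_i^*=T+E_i$. Suppose $j<|I|$, and let $E^*$ be the $(j+1)$th largest of the $E_i$ with $i\in I$. Given $E^*$, the $j$ largest elements of $Y^*[I]$ are obtained by adding $j$ independent exponentials to $T+E^*$. Replacing $T+E^*$ by $T$ changes their law by at most $\EE E^*/K\leq m/K$. The resulting law depends only on $j$, and it is the exact law when $|I|=j$. So $Y^*$ is $(2m/K)$-balanced.

Set $Y_i=\lceil KY_i^*\rceil$. If two of these coincide, or if some $E_i$ exceeds $K$, replace the whole vector by $(1,\ldots,m-n)$. This happens with probability at most $(m^2/2+m)/K$. The resulting vector has distinct entries in $[2K^2]\subseteq[N_0]$ and is $\bigl((m^2+4m)/K\bigr)$-balanced, which is enough.

Now let $Y$ be the vector constructed for $s<n$. Given $Y$, take independent variables $D_0$, uniform on $[K^{N_s+1}]$, and $D_i$, uniform on $[K^{Y_i}]$. Put
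\[X_1=D_0,\qquad X_{i+1}=D_0+\sum_{l\geq1:\,Y_l\leq Y_i}D_l\;.\]
Then $X_1$ is the smallest entry of $X$, the other entries are ordered like those of $Y$, and all are at most $2K^{N_s+1}\leq N_{s+1}$.

Fix $I$ and $1\leq j\leq|I|$, and let $x_1<\cdots<x_j$ be the $j$ largest elements of $X[I]$. Condition on $Y$. The quantities $x_1,x_2-x_1,\ldots,x_j-x_{j-1}$ are sums over fixed disjoint sets of the variables $D_l$, so they are independent. Each sum has a leading term that is uniform on some $[K^y]$, and its other terms add up to at most $\sum_{y'<y}K^{y'}\leq 2K^{y-1}$. Hence the sum is within total variation distance $2/K$ of a uniform variable on $[K^y]$.

For $x_1$ the exponent $y$ is $N_s+1$. For the differences, the exponents are the $j-1$ largest elements of $Y[I']$ in increasing order, where $I'=\{i-1:i\in I,\ i>1\}$. Up to an error of $2m/K$, the law of $(x_1,\ldots,x_j)$ is therefore the image of the law of these $j-1$ elements under a Markov kernel that does not depend on $I$. So if $Y$ is $\eta$-balanced, then $X$ is $(\eta+4m/K)$-balanced.
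\end{proof}

\subsection{Making the symmetry exact}
One additional symbol is enough to remove the error.

\begin{fact}\label{fact:exact}
Let $\mu$ be the law of an $\eta$-balanced vector $X\in[R]^m$. There is a two-color exchangeable law $\mu'$ on $\{0,1,\ldots,R\}^m$ with $\mu'\geq\mu/(1+2\eta\,3^m m!)$.
\end{fact}

\begin{proof}
For $I\subseteq[m]$ and $B\subseteq[R]$ with $|B|=|I|$, let
\[\Delta_I(B)=\PP\bigl(\{X_1,\ldots,X_{|I|}\}=B\bigr)-\PP(X[I]=B)\;.\]
List $B$ in increasing order as $(b_i)_{i\in I}$. Let $\sigma_{I,B}$ be the signed product measure whose $i$th factor is $\delta_{b_i}-\delta_0$ for $i\in I$ and $\delta_0$ for $i\notin I$. Put $\sigma=\sum_{I,B}\Delta_I(B)\sigma_{I,B}$. Since $\sum_B|\Delta_I(B)|\leq2\eta$, the measure $|\sigma|$ has mass at most $2\eta\sum_I2^{|I|}=2\eta\,3^m$.

Let $A\subseteq[R]$ and $J\subseteq[m]$, and evaluate $\sigma_{I,B}$ on the set $\{x:x[J]\subseteq A\}$. A coordinate in $I\setminus J$ contributes a factor zero because $\delta_{b_i}-\delta_0$ has total mass zero. So does a coordinate in $J\setminus I$, because $0\notin A$. Only $I=J$ remains, and
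\[(\mu+\sigma)\{x:x[J]\subseteq A\}=\PP(X[J]\subseteq A)+\sum_{B\subseteq A}\Delta_J(B)=\PP(X_1,\ldots,X_{|J|}\in A)\;.\]
This depends on $J$ only through $|J|$. The case $J=\emptyset$ shows that $\mu+\sigma$ has total mass one.

Let $\tau$ be the sum of the images of $|\sigma|$ under all $m!$ permutations of the coordinates. Then $\tau$ is symmetric, its mass is at most $2\eta\,3^m m!$, and $\mu+\sigma+\tau\geq\mu$. Let $\mu'$ be the normalization of $\mu+\sigma+\tau$. Under $\mu'$, the joint moments of $(1_A(x_i))$ depend only on the number of indices, so this sequence is exchangeable. Sets $A$ containing $0$ are handled by taking complements.
\end{proof}

\subsection{An infinite example}
\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Apply Fact~\ref{fact:exact} to the vector of Fact~\ref{fact:approx} with $s=n$, which is $(9m^2/K)$-balanced, and add one to every entry. We obtain a two-color exchangeable vector $Z\in[N_n+1]^m$ with
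\[\PP\Bigl(Z_1<\cdots<Z_n<\min_{i>n}Z_i\Bigr)\geq\frac1{1+\varepsilon/2}\geq1-\frac\varepsilon2\;.\]

We use $Z$ to mark the blocks of a random partition in their order of appearance, as in~\cite[Proposition 1]{G}. Let $U_1,U_2,\ldots$ be independent and uniform on $[m]$, and independent of $Z$. Define a random permutation $\pi$ of $[m]$ by $\pi(u)=r$ if $u$ is the $r$th distinct value to appear among the $U_i$. Set
\[\xi_i=Z_{\pi(U_i)}\;.\]
Let $f$ be binary. The vector $(f(Z_u))_{u\leq m}$ is exchangeable and independent of $(U_i)$. Given $(U_i)$, it therefore has the same law as $(f(Z_{\pi(u)}))_{u\leq m}$. Hence $(f(\xi_i))$ has the law of $(f(Z_{U_i}))$, which is exchangeable. Thus $\xi$ is two-color exchangeable.

With probability at least $1-n^2/(2m)\geq1-\varepsilon/4$, the values $U_1,\ldots,U_n$ are distinct, and then $\xi_i=Z_i$ for $i\leq n$. Every value of $\xi$ is an entry of $Z$, so the event in the theorem has probability at least $1-\varepsilon$.

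It remains to bound the alphabet. Since $N_s\geq K^3\geq4\log K$, we have
\[N_{s+1}^2=2^{2(N_s+2)\log K}\leq2^{N_s^2}\;.\]
Therefore $\log^*(N_n+1)\leq n+\log^*(K^6)\leq n+\log^*(n/\varepsilon)+O(1)$.
\end{proof}

\section{Case $\log^*N<n$}\label{sec:small}
By Fact~\ref{fact:range}, the set $\xi[I]$ reveals nothing about $I$ except its size. We prove Theorem~\ref{thm:bound} by showing that, for an increasing sequence longer than $\log^*N$, one can guess $I$ from the values on $I$ much better than by chance. We identify an $n$-element set $x\subseteq[N]$ with its increasing enumeration.

\begin{definition}
A \emph{test} is a family of numbers $q(I,S)\geq0$, indexed by $I\subseteq[n]$ and $S\subseteq[N]$, that vanish unless $|S|=|I|$. Its \emph{value} at an $n$-element set $x$ is $\sum_Iq(I,x[I])$. Its \emph{cost} is
\[\sum_{j=0}^n\max_S\sum_{|I|=j}q(I,S)\;.\]
\end{definition}

Cost is subadditive and positively homogeneous. The test whose only nonzero entry is $q(\emptyset,\emptyset)=1$ has cost one and value one everywhere. We call it the trivial test.

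\begin{fact}\label{fact:test}
If a test has value at least one at every $n$-element set, then its cost is an upper bound for $\PP(\xi_1<\cdots<\xi_n)$, for every two-color exchangeable $\xi$ in $[N]$.
\end{fact}

\begin{proof}
Let $\nu_j$ be the common law of $\xi[I]$ for $|I|=j$. The probability is at most
\[\EE\sum_Iq(I,\xi[I])=\sum_j\sum_S\nu_j(S)\sum_{|I|=j}q(I,S)\;,\]
which is at most the cost.
\end{proof}

Put $t=n-h$. We seek such a test with cost at most $320\log n/\sqrt t$. If $t<4096$ the trivial test will do, and if $N<n$ the zero test will do. So assume $t\geq4096$ and $N\geq n$, and set
\begin{equation}\label{eq:param}
M=\lfloor\sqrt t\rfloor,\qquad W=\lfloor t/4\rfloor,\qquad\text{so that}\qquad n-h-2W\geq32M\;.
\end{equation}

\subsection{Descending the tower}
For integers $a,b\geq0$, let $\rho(a,b)$ be the least $d\geq0$ with $\lfloor a/2^d\rfloor=\lfloor b/2^d\rfloor$. It has three standard properties.
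\begin{enumerate}
\item[(R1)] If $b$ lies weakly between $a$ and $c$, then $\rho(a,c)=\max(\rho(a,b),\rho(b,c))$.
\item[(R2)] If $\rho(a,b)=\rho(b,c)=\rho(a,c)$, then $a=b=c$.
\item[(R3)] If $r\geq1$ and $a,b\leq\tw(r)+1$, then $\rho(a,b)\leq\tw(r-1)+1$.
\end{enumerate}
The first follows from monotonicity of $a\mapsto\lfloor a/2^d\rfloor$. The second holds because three numbers cannot pairwise differ in the same binary digit. The third holds because $\tw(r)+1<2^{\tw(r-1)+1}$.

For $k\in[W]\cup\{\infty\}$ and $S\subseteq[N]$ we define a deterministic procedure, the \emph{$k$-run on $S$}. Its state consists of a \emph{window} $V$ of consecutive elements of $S$ and a \emph{labeling} $\ell:[N]\to\{0,1,2,\ldots\}$ that is weakly monotone on $V$. Initially $V=S$ and $\ell(y)=y$. The following step is repeated as long as $|V|\geq4M$.
\begin{enumerate}
\item The \emph{depth} is $i=1$ if fewer than $k$ discards have occurred so far, and $i=M$ otherwise. The \emph{left anchor} $z$ is the $i$th smallest element of $V$. The \emph{right anchor} $z'$ is the $i$th largest.
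\item The \emph{left option} is the set $\{y\in V:y>z\}$ with the labeling $y\mapsto\rho(\ell(z),\ell(y))$. The \emph{right option} is the set $\{y\in V:y<z'\}$ with the labeling $y\mapsto\rho(\ell(y),\ell(z'))$. The \emph{cells} of an option are the nonempty level sets of its labeling within its set. An option is \emph{good} if no cell contains more than half of its elements, and \emph{bad} otherwise.
\item If the left option is good, it becomes the new state. Otherwise, if the right option is good, it becomes the new state. In both cases the step is a \emph{move}. If both options are bad, the step is a \emph{discard}: the labeling is kept and the window becomes $\{y\in V:z<y<z'\}$.
\end{enumerate}
By (R1), the labeling of each option is monotone on its set. Thus each cell consists of consecutive elements of $S$.

The \emph{score} of a cell $C$ in an option with set $U$ is $\min(|C|,|U\setminus C|)$. A step is \emph{early} if it begins with $|V|\geq16M$. It is \emph{regular} if all cells of both options have score less than $M$. A run is \emph{regular} if all its early steps are regular.

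In a regular step each option is either \emph{fine}, meaning that all its cells have fewer than $M$ elements, or \emph{coarse}, meaning that one cell misses fewer than $M$ of its elements. The next statement is immediate from these definitions.

\begin{fact}\label{fact:stable}
A fine option is good, and a coarse option is bad, when restricted to any subset with at least $2M$ elements.
\end{fact}

\begin{fact}\label{fact:regular}
Let $|x|=n$ and $k\in[W]$, and suppose that the $k$-run on $x$ is regular. Then it has a $k$th discard, and the window after this discard has at least $32M$ elements. Every later early step is a move.
\end{fact}

\begin{proof}
By Fact~\ref{fact:stable}, every early move selects a fine option. So before and after each early step, all level sets of $\ell$ in $V$ have fewer than $M$ elements.

Up to the $k$th discard, a move removes one element and a discard removes two. While there have been at most $h$ moves, the window therefore has at least $32M$ elements, by~\eqref{eq:param}. After $h$ moves, (R3) would put all labels in $\{0,1,2\}$ and so force $|V|<3M$. Hence the $k$th discard comes before the $h$th move. This proves the first assertion.

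Suppose that a later early step is a discard. It has depth $M$, and both options are coarse. Let $C$ and $C'$ be the large cells of the left and right options. The cell $C$ is an interval in the left option that misses fewer than $M$ of its elements. It therefore contains the $M$th largest one, which is $z'$. Likewise $z\in C'$. At least $14M$ elements lie strictly between $z$ and $z'$, so some $y$ among them belongs to both cells. Then
\[\rho(\ell(z),\ell(y))=\rho(\ell(z),\ell(z'))=\rho(\ell(y),\ell(z'))\;.\]
By (R2), $\ell(z)=\ell(z')$. So $\ell$ is constant on all elements of $V$ between $z$ and $z'$, which contradicts the bound on its level sets.
\end{proof}

\subsection{Irregular runs}
A cell with a large score has a boundary that can still be found after the elements around it are deleted. This tells us where the deletion took place. To choose such a cell stably, we stop the run at random with exponential weights, in the manner of the sparse vector technique and the exponential mechanism of differential privacy~\cite{DR}.

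\begin{fact}\label{fact:irr}
For each $k\in[W]$ there is a test of cost at most $128\log n/M$ whose value is at least one at every $n$-element set with an irregular $k$-run.
\end{fact}

\begin{proof}
Let $L=\lfloor M/(8\log n)\rfloor$. If $L=0$, use the trivial test. Otherwise put
\[J_u=[n]\setminus\{u+1,\ldots,u+L\}\quad(0\leq u\leq n-L),\qquad\phi(s)=\min\bigl(1,2^{(s-M)/L}\bigr)\;.\]

Fix a side, left or right, and define a random rule on sets $S$ as follows. Perform the $k$-run on $S$ and inspect the cells of the options on the chosen side, ordered first by step and then by label. At a cell $C$ of score $s$, stop with probability $\phi(s)$. On stopping, output either $|\{y\in S:y<\min C\}|$ or $|\{y\in S:y\leq\max C\}|$, with equal probabilities. Let $Q(u\mid S)$ be the probability that the output is $u$.

Suppose that the $k$-run on $x$ is irregular, and that its first irregular step has a cell of score at least $M$ on the chosen side. We claim that
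\begin{equation}\label{eq:adv}
\sum_{u=0}^{n-L}Q(u\mid x[J_u])\geq\frac{L+1}{8}\;.
\end{equation}

When applied to $x$ itself, the rule stops no later than the first irregular step. Let $p_C$ be the probability that it stops at the cell $C$, where cells from different steps are regarded as different. It inspects at most $n^2$ cells, so those of score below $M/2$ have total probability at most $n^22^{-M/(2L)}\leq1/2$.

Fix a cell $C$ with $p_C>0$ and score at least $M/2\geq4L$. Say that it occurs at step $r$, in an option with set $U$. All steps before $r$ are early and regular, and step $r$ is early. We have $|C|>L$, and at least $L$ elements of $U$ lie beyond one of the two ends of $C$. For $a=0,\ldots,L$, let $B$ consist of the $a$ elements of $C$ nearest to that end and the $L-a$ elements of $U$ just beyond it. Then $S\coloneqq x\setminus B$ equals $x[J_u]$ for some $u$, and the $L+1$ choices of $a$ give different values of $u$.

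We check by induction that the first $r-1$ steps of the $k$-runs on $S$ and on $x$ make the same decisions, remove the same elements and produce the same labelings. Consider such a step, with state $(V,\ell)$ for $x$ and $(V\setminus B,\ell)$ for $S$. The depths agree, and the elements removed from $V$ at this step do not belong to $B$.
\begin{itemize}
\item If the run on $x$ takes the left option, the left anchors agree. The left option for $S$ is good by Fact~\ref{fact:stable}.
\item If the run on $x$ discards, both anchors agree. Both options for $S$ are bad by Fact~\ref{fact:stable}.
\item If the run on $x$ takes the right option, this option is fine and the right anchors agree, so the right option for $S$ is good. We must check that the left option for $S$ is bad, although its anchor $\tilde z$ may be new. Let $y\in V\setminus B$ satisfy $\tilde z<y<z'$, and suppose that $y$ and $\tilde z$ lie in different cells of the right option. By (R1), $\rho(\ell(\tilde z),\ell(y))=\rho(\ell(\tilde z),\ell(z'))$. So one cell of the left option for $S$ contains all but at most $2M$ of its elements. It has at least $14M$ elements, so it is bad.
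\end{itemize}

At step $r$, the set $B$ lies on the inner side of the anchor on the chosen side. The same is true at earlier steps, because windows shrink and the depth never decreases. Hence, at all steps up to and including $r$, the option on the chosen side for $S$ is that for $x$ with $B$ deleted. Deleting $B$ creates no cell and raises no score, and it lowers the score of $C$ by at most $L$. The rule applied to $S$ therefore stops at $C\setminus B$ with probability at least $p_C/2$. It then outputs $u$ with probability $1/2$.

For a given $u$, different cells $C$ give disjoint events. So the sum in~\eqref{eq:adv} is at least $(L+1)\sum_Cp_C/4$, where $C$ ranges over cells of score at least $M/2$. This proves~\eqref{eq:adv}.

Finally, for $|S|=n-L$ let $q(J_u,S)$ be $8/(L+1)$ times the sum of $Q(u\mid S)$ over the two sides, and let all other entries be zero. This test has the required values, and its cost is at most $16/(L+1)\leq128\log n/M$.
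\end{proof}

\subsection{Regular runs}
By Fact~\ref{fact:regular}, discards cease once the depth changes to $M$. We can imitate this change by thinning $x$, keeping only every $M$th element. The last discard then shows where the thinning began.

\begin{fact}\label{fact:reg}
There is a test of cost at most $8M\log n$ whose value at each $n$-element set $x$ is at least the number of $k\in[W]$ for which the $k$-run on $x$ is regular.
\end{fact}

\begin{proof}
Define $\alpha_0=32M$ and $\alpha_{s+1}=\alpha_s+\lfloor\alpha_s/(4M)\rfloor$. Since
\[\alpha_{s+1}\geq\Bigl(1+\frac1{8M}\Bigr)\alpha_s\geq2^{1/(8M)}\alpha_s\;,\]
at most $8M\log n$ of these numbers are at most $n$. If the $k$-run on $x$ is regular, let $w_k$ be the size of its window after the $k$th discard. By Fact~\ref{fact:regular}, $w_k\in[\alpha_s,\alpha_{s+1})$ for some $s$ with $\alpha_s\leq n$.

Fix such an $s$, and write $\alpha=\alpha_s$ and $d=\lfloor\alpha/(4M)\rfloor$. It suffices to find a test of cost at most one whose value at $x$ is at least the number of regular $k$ with $\alpha\leq w_k<\alpha+d$. Summing these tests over $s$ then proves the statement.

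For $a,b\geq0$ with $a+b\leq n-\alpha$, let $I(a,b)$ be obtained from $[n]$ by deleting the indices
\[a+r\quad\text{and}\quad n-b+1-r\qquad(1\leq r\leq Md,\ M\nmid r)\;.\]
These indices are distinct, so $I(a,b)$ has size $j\coloneqq n-2(M-1)d$, whatever $a$ and $b$ are.

Given a $j$-element set $S$, perform the $\infty$-run on it. Find the last discard after which at most $n-\alpha$ elements in total have left the window. If $a$ elements have then left on the left and $b$ on the right, guess $I(a,b)$. If there is no such discard, make no guess. Let $q(I,S)$ be one if $I$ is the guess for $S$, and zero otherwise. This test has cost at most one.

Suppose that the $k$-run on $x$ is regular and $\alpha\leq w_k<\alpha+d$. Let $V$ be its window after the $k$th discard, and let $a$ and $b$ count the elements of $x$ below and above $V$. Thus $a+b=n-w_k\leq n-\alpha$. Put $S=x[I(a,b)]$. Call $V$ without its $Md$ smallest and $Md$ largest elements the \emph{middle}. The middle is contained in $S$ and has at least $w_k/2\geq16M$ elements.

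We compare the $\infty$-run on $S$ with the $k$-run on $x$. All anchors of the latter, up to and including its $k$th discard, lie outside $V$ and hence belong to $S$. All options at these steps contain the middle. By induction and Fact~\ref{fact:stable}, the two runs have the same anchors and make the same decisions up to and including that discard.

The next $d$ steps of the run on $x$ have depth $M$. Their options still contain the middle, so these steps are early, and they are moves by Fact~\ref{fact:regular}. Each removes $M$ elements from one end of the window. By the definition of $I(a,b)$, the anchors at each of these steps are the smallest and largest elements of $S$ in the current window. By Fact~\ref{fact:stable} again, the run on $S$ makes the same $d$ moves, each removing one element.

Any later discard in the run on $S$ thus comes after at least $a+b+d>n-\alpha$ elements have left the window. The rule therefore selects the $k$th discard, recovers $(a,b)$, and guesses $I(a,b)$. So the index set $I(a,b)$ contributes one to the value of the test at $x$.

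Finally, each $k$-run agrees with the $\infty$-run on $x$ up to the $k$th discard, so different $k$ give different sums $a+b$. The rule recovers $a+b$ from $x[I(a,b)]$, so different $k$ give different index sets.
\end{proof}

\subsection{Combining the tests}
\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Add the $W$ tests of Fact~\ref{fact:irr} to the test of Fact~\ref{fact:reg}, and divide by $W$. For each $x$ and $k$, the $k$-run on $x$ is either regular or irregular. So the resulting test has value at least one everywhere. Since $\sqrt t/2\leq M\leq\sqrt t$ and $W\geq t/8$, its cost is at most
\[\frac{128\log n}{M}+\frac{8M\log n}{W}\leq\frac{320\log n}{\sqrt t}\;.\]
Fact~\ref{fact:test} gives the first assertion.

For the second, let $q_1,q_2$ be tests for lengths $n_1,n_2$. Given $I\subseteq[n_1+n_2]$, put $I_1=I\cap[n_1]$ and $I_2=\{i-n_1:i\in I,\ i>n_1\}$. Given $S$ with $|S|=|I|$, let $S_1$ consist of its $|I_1|$ smallest elements and let $S_2=S\setminus S_1$. Define
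\[q(I,S)=q_1(I_1,S_1)\,q_2(I_2,S_2)\;.\]
The value of $q$ at $x$ is the value of $q_1$ at the first $n_1$ elements of $x$ times the value of $q_2$ at the rest. Grouping the sets $I$ by $(|I_1|,|I_2|)$ shows that the cost of $q$ is at most the product of the two costs. Take the product of $\lfloor n/r\rfloor$ copies of the test for length $r$, and apply Fact~\ref{fact:test} to the first $r\lfloor n/r\rfloor$ terms of $\xi$.
\end{proof}

The same test applies to the guessing games of~\cite{J,GST} when several terms may be hidden. Let $X_1<\cdots<X_n$ have any law on $[N]$, with $n>h$, and put
\[A_j=\sum_S\max_{|I|=j}\PP(X[I]=S)\;.\]
This is the factor by which the best guess of a uniformly random $j$-element set $I$, given $X[I]$, beats chance. The expected value of a test at $X$ is at most its cost times $\max_jA_j$. Hence
\[\max_jA_j\geq\frac{\sqrt{n-h}}{320\log n}\;.\]

\section{Conclusion and open questions}
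Two-color exchangeability allows the first $n$ terms of an infinite sequence to be sorted with high probability, and the tower height needed for this is $n+O(\log^2n)$. The phenomenon is special to two colors. Suppose that $\xi$ takes values in $[N]$ and that every three-valued function of it is exchangeable. For $n\geq2$ and $|I|=\lfloor n/2\rfloor$, the event
\[\max_{i\in I}\xi_i=v<\min_{i\in[n]\setminus I}\xi_i\]
is determined by the coloring $y\mapsto\operatorname{sign}(y-v)$, so its probability does not depend on $I$. These events are disjoint as $(I,v)$ varies. Summing over $v$ gives $\PP(\xi_1<\cdots<\xi_n)\leq\binom{n}{\lfloor n/2\rfloor}^{-1}$, however large $N$ is.

Two quantitative questions remain. For fixed $p$, our bounds place $\log^*N(n,p)-n$ between $-O(\log^2n)$ and $\log^*n+O(1)$, and we do not know whether it is bounded. Also, taking $r=2h$ in Theorem~\ref{thm:bound} bounds the probability of sorted order by $\exp(-cn\log h/h)$, with an absolute constant $c>0$, when $h$ is large and $n\geq2h$. It would be interesting to know whether the true decay in this range is $e^{-\Omega(n)}$, uniformly in $h$.

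\end{document}
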